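# Learning the Chaotic Logistic Map with a Windowed Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-weighted logarithmic loss helps with unstable linear systems because their outputs grow as fast as their sensitivity. Chaotic systems are equally sensitive but stay bounded, so this remedy does not apply to them. We study how accurately the standard example, the logistic map, can be learned from $T$ noisy observations of one trajectory with unknown initial state. We use a logarithmic loss that averages over the initial state in short windows. For almost every chaotic parameter and every noise level, its minimizer has error polynomially smaller than $1/T$, whereas stable parameters allow only $1/\sqrt T$. Below a noise threshold, the error is at most $T^{-2+\epsilon}$ for any $\epsilon>0$. We also prove that no estimator can improve the exponent $2$, and that the best exponent tends to $1$ as the noise grows.

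## 1 Introduction

The state of a dynamical system is rarely measured exactly. Its parameters must then be learned from noisy outputs, without knowledge of the initial state. Instability has two opposite effects on this task. It magnifies small changes in the parameters, which should make them easier to detect. It also magnifies every error in the initial state.

For linear systems, Nar, Xue and Dai (2020) showed that the second effect forces gradient descent on the squared error to use an exponentially small learning rate. They proposed a time-weighted logarithmic loss as a remedy. They then asked whether a similar loss helps with nonlinear models, and whether randomness in the state can trade accuracy for efficiency. For chaotic systems, these questions meet three difficulties:

1. The trajectory is bounded while its sensitivity grows exponentially. Taking logarithms of the outputs does not balance the samples.
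2. The state cannot in general be recovered under Gaussian noise, however long the record is (Lalley, 1999). Fitting it jointly with the parameter can be inconsistent (McGoff and Nobel, 2020).
3. The law of the data is not a smooth function of the parameter, so the classical theory of maximum likelihood does not predict the rate.

In this work, we address the statistical side of these questions for the logistic family. We find that instability makes the parameter much easier to learn, and that the size of the gain depends on the noise level.

### 1.1 Our contributions

Say that an estimator attains the exponent $\gamma$ if its error is at most $T^{-\gamma}$ with probability tending to one. We prove the following for almost every chaotic parameter.

1. The minimizer of a windowed logarithmic loss attains an exponent strictly larger than $1$ at every noise level $\sigma$. Below a positive noise threshold, it can attain any exponent smaller than $2$.
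2. No estimator attains an exponent larger than $\min\{2,\,1+C/\sigma\}$. Both guarantees are therefore sharp, one for small noise and the other in the limit of large noise.

These results concern what the loss can learn. We minimize it by a search of polynomial size, and we make no claim about gradient descent on it.

### 1.2 Related works

The logistic map with observation noise has been a test case for inference since Berliner (1991). The closest work is Hung (1995). Hung observed that a few stretches of the record carry most of the information, proved related shadowing results, and reported errors of order $T^{-2}$ in experiments. Horbelt and Timmer (2003) also found faster than parametric scaling numerically. Pisarenko and Sornette (2004) proposed maximizing a likelihood over short segments. We know of no earlier proof of a rate faster than $T^{-1/2}$ for typical chaotic parameters under Gaussian noise with unknown initial state, or of a matching lower bound.

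McGoff, Mukherjee, Nobel and Pillai (2015) proved consistency of maximum likelihood for several classes of deterministic systems, without rates. Recent work studies the degeneracy of trajectory losses (Farenga and Manzoni, 2026), losses based on invariant measures (Huang et al., 2026), and systems with random transitions (Kachaiev et al., 2026). For linear systems, it is known that instability can speed up identification (Sarkar and Rakhlin, 2019). That gain comes from an unbounded state.

Our proofs draw on one-dimensional dynamics. Invariant densities have inverse square-root spikes along the critical orbit (Ruelle, 2009). Baladi, Benedicks and Schnellmann (2015) proved related upper and lower bounds of Hölder exponent $1/2$ for the dependence of the invariant measure on the parameter. This is the effect that we exploit. Our parameter exclusion follows the method of Benedicks and Carleson (1985).

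## 2 Problem Formulation

For $a\in(0,2)$, let $f_a(z)=a-z^2$. This is the logistic family after an affine change of coordinates. The state and the observations satisfy
$$z_{t+1}=f_a(z_t),\qquad y_t=z_t+\sigma\xi_t,\qquad 0\le t<T,$$
where the $\xi_t$ are independent standard Gaussians and $\sigma>0$ is known.

A parameter is *regular* if $f_a$ has an attracting cycle. It is *chaotic* if $f_a$ has an absolutely continuous invariant probability measure. Almost every parameter is of one of these types (Lyubich, 2002), and the chaotic ones have positive measure (Jakobson, 1981).

Let $\mu^a$ be the uniform measure on the cycle in the first case, and the absolutely continuous invariant measure in the second. The unobserved initial state is drawn from $\mu^a$. Our upper bounds extend at once to any initial law that is absolutely continuous with respect to $\mu^a$.

An estimator $\hat a_T$ *attains the exponent $\gamma$ at $a$* if
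$$\mathbb P_a\big(|\hat a_T-a|\le T^{-\gamma}\big)\to1 .$$
The moment estimator
$$\bar a=\frac1{T-1}\sum_{t=0}^{T-2}\big(y_{t+1}+y_t^2-\sigma^2\big)$$
is unbiased and has variance $O(1/T)$. It therefore attains every exponent below $1/2$.

We write $c_k(a)=f_a^k(0)$ for the orbit of the critical point.

**Remark 1.** The loss of Nar et al. (2020) is $\sum_{t\ge1} t^{-2}\big(F(y_t)-F(f_a^t(s))\big)^2$, where $F$ is a smoothed logarithm. On noiseless data, its second derivative in $s$ at the true solution is
$$2\sum_{t\ge1} t^{-2}F'(z_t)^2\,(f_a^t)'(s)^2 .$$
Here $F'(z_t)$ is bounded below, and $|(f_a^t)'(s)|$ grows exponentially along a typical chaotic orbit. Their necessary condition on the learning rate is thus again exponentially small in $T$.

## 3 Learning with Windowed Logarithmic Loss

We average over the initial state instead of optimizing it, and we use windows of logarithmic length. The estimator has three tuning constants: an integer $p\ge1$, a large number $C_*$ and a small number $\eta>0$. Put
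$$n=p\lceil C_*\log T\rceil,\qquad W=\lfloor T/(2n^2)\rfloor .$$

1. Discard fewer than $p$ initial samples, so that the residue class of times modulo $p$ with the largest sample mean is the class of $1$.
2. Call $b\in(0,2)$ *admissible* if it is a multiple of $16^{-n}T^{-2}$ and $|c_i(b)-c_j(b)|\ge T^{-\eta}$ for all $1\le i<j\le 2n+2p$.
3. Among admissible $b$ with $|b-\bar a|\le T^{-1/3}$, minimize to within an additive error of $1$ the loss
$$\mathcal L(b)=-\sum_{i<W}\log\ \mathbb E_s\exp\Big(-\frac1{2\sigma^2}\sum_{j<n}\big(y_{in^2+j}-f_b^{\,n+j}(s)\big)^2\Big),\tag{1}$$
where $s$ is uniform between $c_p(b)$ and $c_{2p}(b)$. Return $\bar a$ if there is no candidate.

For fixed tuning constants, this takes time polynomial in $T$ and $\max_t|y_t|$. There are polynomially many candidates, and Riemann sums of polynomial size evaluate (1), because $|(f_b^{n+j})'|\le16^n$.

**Theorem 1.** *For almost every chaotic $a$, there is $\sigma_0(a)>0$ such that the following hold with suitable tuning constants.*

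1. *For every $\sigma>0$, the estimator attains an exponent $\gamma(a,\sigma)>1$.*
2. *For every $\sigma\le\sigma_0(a)$ and every $\epsilon>0$, it attains the exponent $2-\epsilon$.*

*Given $\sigma$ and $\epsilon$, the tuning can be selected from the data. A single estimator then has these guarantees at almost every chaotic $a$, and attains every exponent below $1/2$ at every regular $a$.*

*Proof.* See Appendix C. ∎

The two exponents have a simple explanation. Changing $a$ by $\delta$ moves the maximum of $f_a$ by $\delta$. This matters most when the state passes within $\sqrt\delta$ of zero, which happens with frequency about $\sqrt\delta$. The state then follows the critical orbit for a time of order $\log(1/\delta)$, after which the change is visible.

If the noise is small, these passages can be recognized. A few of them suffice, so we need $T\sqrt\delta\gg1$. If the noise is large, they are hidden among the other samples, and they shift averages by about $\sqrt\delta$. We then need $\sqrt{T\delta}\gg1$.

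The main difficulty is to show that this signal survives both the noise and cancellation with other effects. We use the dynamics to undo the noise. A product of $m$ consecutive observations resolves the state at a scale exponentially small in $m$, at a cost in variance that is only exponential in $m$.

## 4 Limits of Learning with Any Loss

A constant estimator is perfect at one parameter, so a lower bound must allow exceptions. The next theorem shows that they have measure zero.

**Theorem 2.** *There is a finite function $C(a)$ with the following property. For every $\sigma>0$ and every estimator, the estimator attains no exponent larger than*
$$\min\{2,\ 1+C(a)/\sigma\}$$
*at almost every chaotic $a$. At almost every regular $a$, it attains no exponent larger than $1/2$.*

*Proof.* See Appendix D. ∎

For almost every parameter, the two theorems give the following picture.

| Dynamics | Noise | Best exponent |
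|---|---|---|
| Regular | any | $1/2$ |
| Chaotic | $\sigma\le\sigma_0(a)$ | $2$ |
| Chaotic | any | larger than $1$, at most $\min\{2,1+C(a)/\sigma\}$ |

In the chaotic case, the best exponent is constant on an interval of small noise levels and tends to $1$ for large noise. The noise level thus changes the exponent, and not only the constant in the rate.

## 5 Discussion

**Random initial states.** Averaging over the initial state replaces the fit of one exponentially sensitive trajectory by a computation of polynomial size. For small noise, Theorem 2 shows that this costs nothing in the exponent.

**Intermediate noise.** We do not determine the best exponent between the two regimes. Lemma 5 bounds it from below in terms of how selectively a passage near zero can be recognized. It is open whether that bound is tight.

**Tuning and optimization.** The tuning constants depend on the number of bands of the attractor, its mixing rate and the noise. Our rule for selecting them from the data is an existence argument. A practical rule, and a local method for minimizing (1), remain to be found.

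## 6 Conclusion

We proved that the chaotic logistic map can be learned far more accurately than its stable counterpart, even with unknown initial state and arbitrarily large noise. A windowed logarithmic loss approaches the optimal exponent $2$ for small noise, and its exponent exceeds $1$ for all noise.

The gain comes from the fold of the map. It would be interesting to know whether folds have the same effect in higher dimensions, for example in the Hénon family.

## Appendix A. Preliminaries on the Dynamics

Write $f=f_a$, $c_k=c_k(a)$ and $D_k=\prod_{j=1}^{k-1}(-2c_j)$. All real orbits below lie in $[-2,2]$, where $|f'|\le4$. The constant $C$ may change from line to line.

We write $|A|$ for Lebesgue measure, $\|\cdot\|$ for the $L^1$ norm, and $\mathsf H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. Thus $\mathsf H^2\le\|P-Q\|\le2\mathsf H$.

Discard the countably many parameters with a finite critical orbit. The following published results hold for almost every chaotic $a$.

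**(F1)** $k^{-1}\log|D_k|\to\lambda=\lambda(a)>0$ (Avila and Moreira, 2005a,b). In particular, $|c_k|=e^{o(k)}$.

**(F2)** $\Sigma=\sum_{k\ge1}1/D_k\ne0$ (Levin, 2002).

**(F3)** The support of $\mu^a$ is a cycle of $p$ disjoint compact intervals $I_t$, indexed modulo $p$. For $1\le t\le p$, the endpoints of $I_t$ are $c_t$ and $c_{t+p}$, and $0$ is interior to $I_0$. The normalized restriction $\mu_t$ of $\mu^a$ to $I_t$ satisfies
$$|A|/C\le\mu_t(A)\le C|A|^{1/2}\qquad(A\subset I_t)$$
(Keller, 1990; Nowicki and van Strien, 1991; Nowicki, 1993).

**(F4)** For $\varphi$ of bounded variation supported within distance $1/C$ of $I_t$,
$$\Big\|f^N_*(\varphi\,dz)-\Big(\int\varphi\Big)\mu_{t+N}\Big\|\le C\|\varphi\|_{BV}\,e^{-N/C}.$$

Fact (F4) is exponential mixing of $f^p$ on $I_0$ (Keller and Nowicki, 1992; see also Young, 1992). It extends to the other intervals because they map diffeomorphically onto $I_0$. It extends to their neighborhoods because $f^{2p}$ maps a small neighborhood of each endpoint diffeomorphically into the interior of the cycle.

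A *branch* of $f^N$ is a maximal interval $Z\subset I_0$ on which $f^N$ is monotone. Equivalently, it is determined by the signs of the first $N$ states. The endpoints of $f^NZ$ are among $c_1,\dots,c_{N+2p}$. If $c_l$ is an endpoint and $l\le N$, then $0$ is an endpoint of $f^{N-l}Z$.

**Lemma 1.**

1. *An interval in $I_t$ on which $f^N$ is monotone has length at most $Ce^{-N/C}$.*
2. *For any parameter, let $f^N$ be monotone on $Z$, and let $h_j:f^NZ\to f^{N-j}Z$ invert $f^j$. If $(z-d,z+d)\subset f^NZ$, then $h_j$ extends holomorphically to $|u-z|<d$. For $|u-z|\le d/2$,*
$$|h_j'(u)|\le C|f^{N-j}Z|/d,\qquad |h_j''(u)/h_j'(u)|\le C/d,$$
*with an absolute constant.*
3. *Fix $\alpha>0$ and let $k\to\infty$. Uniformly in $1\le i\le j\le k$, if $|u|\le e^{-\alpha k}|D_i/D_k|$, then*
$$f^{j-i}(c_i+u)-c_j=(1+o(1))\,uD_j/D_i .$$
*If $|b-a|\le e^{-\alpha k}/|D_k|$, then $c_j(b)=(1+o(1))c_j$ and $c_k'(b)=(\Sigma+o(1))D_k$.*

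*Proof.* (1) Choose $N'\in[N-p,N)$ with $t+N'\equiv0$. The image of the interval under $f^{N'}$ misses one side of $0$ in $I_0$. Apply (F4) to its normalized indicator.

(2) Extend $h_{j+1}=\pm\sqrt{a-h_j}$ inductively. This is possible because $h_j$ maps nonreal points to nonreal points and omits $a$ on the real diameter. The extensions are univalent, so Koebe's distortion theorem gives both bounds.

(3) By (F1), $\max_{j\le k}|D_j/D_k|$ and $\max_{1\le j\le k}1/|c_j|$ are $e^{o(k)}$. Suppose the perturbed orbit has stayed within $e^{-\alpha k/2}$ of the critical orbit so far. Each factor in the chain rule then changes by a factor $1+O(e^{-\alpha k/3})$, so products change by a factor $1+o(1)$. The next deviation is therefore at most $e^{-\alpha k+o(k)}$, and induction applies. For the parameter, use $c_j'(b)=D_j(b)\sum_{i\le j}1/D_i(b)$. ∎

The next lemma says that few orbits imitate a stretch of the critical orbit. Define
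$$d_m(z,z')^2=\frac1m\sum_{j<m}(f^jz-f^jz')^2 .$$

**Lemma 2.** *For almost every chaotic $a$, there are $\tau>0$ and an integer $C_0$ such that the following hold for every $\theta>0$, all large $t$, and all integers $m\in[\theta t,t/C_0]$.*

1. *$|\{z\in\operatorname{supp}\mu^a: d_m(z,c_t)\le\tau\}|\le e^{-7\lambda m/8}$.*
2. *$d_m(c_l,c_t)>\tau$ for all $1\le l<t$.*

*Consequently,*
$$\min_{1\le l<t\le N}|c_l-c_t|=e^{-o(N)}.\tag{2}$$

*Proof.* We begin with a counting observation. Suppose $u\in[-2,2]^m$ satisfies $\prod_j|2u_j|\ge1$. At most $m\log4/\log(1/(2\sqrt\tau))$ of its entries have modulus at most $\sqrt\tau$. If $v$ has root-mean-square distance at most $4\tau$ from $u$, then at most $16\tau m$ entries differ by more than $\sqrt\tau$. Hence:

> (∗) The set of positions where the signs of $u$ and $v$ differ belongs to a fixed family of at most $e^{H(\tau)m}$ sets, where $H(\tau)\to0$ as $\tau\to0$.

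By the theorems of Egorov and Lusin, it suffices to treat a compact set $\Lambda\subset(0,2)$ on which (F1) is uniform, $|\Sigma|$ is bounded below, and $\lambda_0\le\lambda\le1.001\lambda_0$. Take $C_0=\lceil4/\lambda_0\rceil$, and take $\tau$ with $H(\tau)\le0.01\lambda_0$.

Fix $t$, $m$ and $a_0\in\Lambda$. Put $\alpha=\theta\lambda_0/100$, and let $\omega$ be the interval of radius $e^{-\alpha t}/|D_t(a_0)|$ around $a_0$. By Lemma 1(3), the signs of $c_1(b),\dots,c_t(b)$ are constant on $\omega$. Moreover, for any measurable $B$,
$$|\{b\in\omega:c_t(b)\in B\}|\le Ce^{\alpha t}|B|\,|\omega|.\tag{3}$$

Work with $f=f_{a_0}$ on its maximal bounded invariant interval. This interval contains the support of $\mu^b$ for $b\in\omega\cap\Lambda$. Let $\mathcal G$ be the set where $|(f^m)'|\ge e^{0.99\lambda_0m}$. The part of $\mathcal G$ with any given sequence of $m$ signs has measure at most $4e^{-0.99\lambda_0m}$.

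For $b\in\omega$, orbits of $f$ and $f_b$ from the same point stay within $4^m|b-a_0|\le e^{-\lambda_0t/2}$ for $m$ steps. So for $b\in\omega\cap\Lambda$, fact (F1) shows that $c_t(b)\in\mathcal G$, and that its two orbits have the same signs.

Suppose claim 2 fails at such a $b$. The signs of $c_t(b),\dots,c_{t+m-1}(b)$ are then determined recursively by $l$ and by the set in (∗). This is true even if the two stretches overlap. Hence $c_t(b)$ lies in a set, independent of $b$, of measure at most $4te^{-0.98\lambda_0m}$.

Suppose claim 1 fails. Then the $d_m$-ball of radius $2\tau$ around $c_t(b)$, computed with $f$, has measure at least $e^{-0.88\lambda_0m}$. At most $4e^{0.88\lambda_0m}$ such balls can be disjoint. Their possible centers in $\mathcal G$ are therefore covered by that many balls of radius $4\tau$. By (∗), each meets $\mathcal G$ in measure at most $4e^{-0.98\lambda_0m}$. So $c_t(b)$ lies in a set of measure at most $16e^{-0.1\lambda_0m}$.

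Cover $\Lambda$ by intervals $\omega$ with overlap at most two, apply (3), and sum over $m$. The parameters that fail at time $t$ have exponentially small measure. The Borel–Cantelli lemma, applied to each rational $\theta$, proves both claims. Finally, claim 2 gives $|c_l-c_t|\ge\tau4^{-\lceil\theta t\rceil}$, which implies (2). ∎

## Appendix B. Shifting the State

In this appendix, the state follows $f_a$. Either $z_t\sim\mu_t$ for all $t\in\mathbb Z$, which we call the stationary case, or the state starts uniformly on $I_0$ at a time divisible by $p$. In both cases, the law of $z_t$ is at most $C\mu_t$, by (F3).

The state is observed at finitely many times. Given the states, the observations are independent, with a density $G(y\mid z)$ such that for $|z|\le2$,
$$|\partial_z\log G(y\mid z)|\le C(1+|y|),\qquad\int_{|y|>u}G(y\mid z)\,dy\le Ce^{-u^2/C}.\tag{4}$$

For small $\delta>0$, put $n_\delta=\lceil C_1\log(1/\delta)\rceil$. The large constant $C_1\ge10$ depends only on $p$ and on the constants in (F3) and (F4). In particular, it does not depend on $G$. Call a function *negligible* if its $L^1$ norm is $O(\delta^{10})$.

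Let $Y$ collect the observations before time $t$. Let $\pi(Y,z)$ be the joint density of $(Y,z_t)$, and let $\pi^\delta$ be its translate in $z$ by $\delta$ in either direction. Define
$$w(z)=\min\{1,\ \delta/\operatorname{dist}(z,\{c_1,\dots,c_{n_\delta+2p}\})\}.$$

**Lemma 3.** *Uniformly in $t$ and in the observation times,*
$$|\pi-\pi^\delta|\le Cn_\delta\,w\,(\pi+\pi^\delta)+\text{negligible},\qquad \int w(\pi+\pi^\delta)\le C(n_\delta\delta)^{1/2}.$$
*In particular,*
$$\|\pi-\pi^\delta\|\le Cn_\delta^{3/2}\delta^{1/2}.\tag{5}$$

*Proof.* By (F4), the stationary case is an $L^1$ limit of uniform starts. So suppose the state starts uniformly at time $t-N$. Then $\pi=\sum_Z\pi_Z$, summed over the branches of $f^N$, where
$$\pi_Z(Y,z)=\frac{\mathbf 1_{f^NZ}(z)}{|I_0|}\,|h_N'(z)|\prod_jG\big(y_{t-j}\mid h_j(z)\big).$$

Discard those $Y$ with $|y_{t-j}|>n_\delta+j$ for some $j$. Their mass is negligible by (4).

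Discard also the branches whose image has an endpoint $c_l$ with $l>n_\delta+2p$. If $l\le N$, such a branch has $|z_{t-l}|\le Ce^{-l/C}$ by Lemma 1(1). By (F3), the probability of this is exponentially small in $l$. If $l>N$, the branch is one of the two extreme branches, and $N>n_\delta$. The total discarded mass is negligible when $C_1$ is large.

Consider a remaining branch. The required pointwise bound is trivial where $w(z)\ge1/4$. Elsewhere, $z$ and its translate are either both inside $f^NZ$ or both outside. If they are inside, Lemma 1 and (4) show that $\log\pi_Z$ changes between them by at most
$$Cw(z)\Big(1+\sum_j(1+n_\delta+j)e^{-j/C}\Big)\le Cn_\delta w(z).$$
Summing over branches gives the first inequality.

The set $\{w>u\}$ has measure at most $Cn_\delta\delta/u$. Applying (F3) and integrating over $u\in(0,1)$ gives the second. ∎

**Lemma 4.** *Let $|b-a|\le\delta$, and let $b$ satisfy (F3) and (F4) with the same $p$ and the same constants. Let $\varphi$ be any of $\pi,\pi^\delta,w\pi,w\pi^\delta$. Applying $f_b^{n_\delta}$ to the state coordinate of $\varphi$ gives, up to a negligible error, the product of the $Y$-marginal of $\varphi$ and $\mu^b_{t+n_\delta}$.*

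*Proof.* Average $\pi$ over translations in $[0,\delta^{30}]$. By (5), the change is negligible. After averaging, $\int\|\varphi(Y,\cdot)\|_{BV}\,dY\le Cn_\delta\delta^{-30}$, and the support is within $C\delta$ of $I_t(b)$. Apply (F4) for each $Y$. ∎

We will use these lemmas through a hybrid argument. Let $Q_t$ be the law obtained by using $f_a$ to generate the states up to $z_t$, and $f_b$ afterwards, where $|b-a|=\delta$. Since $f_b=f_a+(b-a)$, the laws $Q_t$ and $Q_{t-1}$ arise from $\pi$ and $\pi^\delta$ by applying the same Markov kernel.

## Appendix C. Proof of Theorem 1

Fix a chaotic $a$ satisfying (F1)–(F4) and Lemma 2, and take $p$ from (F3). Let $P_b$ be the law of $(y_0,\dots,y_{n-1})$ under $f_b$ when $z_{-n}$ is uniform between $c_p(b)$ and $c_{2p}(b)$. Up to an additive constant, (1) is the negative log-likelihood of $W$ independent samples from $P_b$.

Take $C_*\ge4/\lambda$ so large that, under $P_a$, the law of $z_0$ is within $T^{-10}$ of $\mu_0$. Let $\eta\le1/100$ and $r=T^{-\eta}$.

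Consider an admissible $b$ with $T^{-2}\le\delta=|b-a|\le T^{-1/4}$. All estimates below are uniform in $b$, for large $T$. Let $k$ be the first index with $\delta|D_k|\ge r^2$. Then
$$r^2\le\delta|D_k|\le4r^2,\qquad \tfrac18\log T\le k\le\tfrac3\lambda\log T .$$
By Lemma 1(2) and (F1),
$$\text{the density of $z_0$ under $P_a$ is at most $T^{o(1)}$ on an interval of radius $T^{-o(1)}$ around $0$.}\tag{6}$$

Call an event $E$, depending on $y_0,\dots,y_{k-1}$, a *detector* if its conditional probability is at least $1/2$ whenever $\max_{j<k}|z_j-c_j|\le r$.

### C.1 A detector separates the two parameters

**Lemma 5.** *There is $C_2=C_2(a,\sigma)$ such that, for all small $\eta$, all large $T$ and every detector $E$,*
$$\mathsf H^2(P_a,P_b)\ge T^{-C_2\eta}\min\{\delta/P_a(E),\ \delta^{1/2}\}.$$

*Proof.* Let $\rho_a$ and $\rho_b$ be the densities of $z_k$ restricted to the event $E$ under the two parameters. The two initial laws differ by $O(\delta)$. The hybrid argument and (5) therefore give
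$$\|\rho_a-\rho_b\|\le\delta^{1/2}T^{o(1)}.\tag{7}$$

*Step 1: $\rho_a$ has a spike where $\rho_b$ has none.* Let $J$ be the open interval of radius $r^3$ around $c_k$. By Lemma 1(3), $|c_k(b)-c_k|$ is within constant factors of $r^2$. Admissibility then shows that $J$ contains no $c_j(b)$ with $1\le j\le2n+2p$. By (2), the only $c_j(a)$ in this range that it contains is $c_k$.

Thus every branch of $f_b^{n+k}$ whose image meets $J$ covers $J$. On $J$, write $\rho_a=A+S$. Here $A$ comes from the branches that cover $J$, and $S\ge0$ comes from those whose image ends at $c_k$.

For $r^{14}\le u\le r^3$, let $V_u$ be the component of $f^{-k}(c_k-u,c_k+u)$ that contains $0$. The mass of $S$ within distance $u$ of $c_k$ equals $P_a(E,\ z_0\in V_u)$.

Apply Lemma 1(3) to the perturbation $-z_0^2$ of $c_1$. It shows that $|V_u|$ is within constant factors of $(u\delta)^{1/2}/r$, and that orbits from $V_u$ stay within $r$ of the critical orbit up to time $k$. Using (6), the lower bound in (F3), and the definition of a detector, we get
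$$\int_JS\le\delta^{1/2}T^{o(1)},\qquad\int_{|z-c_k|<u}S\ge\frac{(u\delta)^{1/2}}{Cr}.\tag{8}$$

*Step 2: the remaining difference is uniformly small.* Each term of $A$ or $\rho_b$ is a constant times
$$h'_{n+k}(z)\int_E\prod_{j<k}g\big(y_j-h_{k-j}(z)\big)\,dy,$$
where $g$ is the $N(0,\sigma^2)$ density. We have $|g(y-\zeta)|=g(y-\operatorname{Re}\zeta)\,e^{(\operatorname{Im}\zeta)^2/2\sigma^2}$. By Lemma 1(2), $A-\rho_b$ therefore extends holomorphically to the disc of radius $r^3/2$ around $c_k$, with modulus at most $T^C$.

Let $J'$ be the interval of radius $r^3/4$ around $c_k$. A Taylor polynomial $\mathsf p$ of degree $O(\log T)$ approximates $A-\rho_b$ on $J'$ to within $T^{-10}$. By (7) and (8), $\int_J|A-\rho_b|\le\delta^{1/2}T^{o(1)}$. Nikolskii's inequality,
$$\sup_{J'}|\mathsf p|\le C(1+\deg\mathsf p)^2|J'|^{-1}\int_{J'}|\mathsf p|,$$
now gives
$$\sup_{J'}|A-\rho_b|\le\delta^{1/2}r^{-4}.\tag{9}$$

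*Step 3: a kernel that isolates the spike.* Let $m$ be the first integer with $s:=|D_k/D_{k+m}|\le r^{12}$. Then $s\ge r^{12}/4$, $m\le(13/\lambda)\log(1/r)$ and $k+m\le n$. Since $f(z)-f(z')=-(z-z')(z+z')$,
$$L(z):=\prod_{j<m}\frac{f^j(z)+c_{k+j}}{2c_{k+j}}=\frac{D_k}{D_{k+m}}\cdot\frac{f^m(z)-c_{k+m}}{z-c_k}.$$

On the supports of $\rho_a$ and $\rho_b$, we thus have $|L(z)|\le4s/|z-c_k|$. By Lemma 1(3), $L=1+o(1)$ for $|z-c_k|\le rs$. Hence $\int_{J'} L^2\le Cs/r$.

Use (8) with $u=rs$, use (9) on $J'$, and use (7) outside $J'$. This gives
$$\int L^2(\rho_a-\rho_b)\ge\delta^{1/2}\big(C^{-1}r^{11/2}-Cr^7-r^{18}T^{o(1)}\big)\ge2\delta^{1/2}r^6.\tag{10}$$

*Step 4: the kernel is observable.* Define
$$\Psi=\mathbf 1_E\prod_{j<m}\frac{(y_{k+j}+c_{k+j})^2-\sigma^2}{4c_{k+j}^2}.$$
The factors are independent given the states, so $\mathbb E_a\Psi=\int L^2\rho_a$. Under $b$, the same formula holds with $\rho_b$, and with $f_b^j$ in place of $f^j$ in the product defining $L$.

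The denominators multiply to $s^{-2}\ge1$, and $|f_b^j-f^j|\le4^j\delta$. So this replacement changes $L^2$ by at most $C^m\delta$. For small $\eta$, that is at most $\delta^{1/2}r^6$. By (10),
$$\mathbb E_a\Psi-\mathbb E_b\Psi\ge\delta^{1/2}r^6 .$$

Under either parameter, $\mathbb E\Psi^2\le C^mP(E)$. Also $P_b(E)\le2P_a(E)+2\mathsf H^2$. By the Cauchy–Schwarz inequality,
$$\delta r^{12}\le2\mathsf H^2\,(\mathbb E_a\Psi^2+\mathbb E_b\Psi^2)\le6C^m\,\mathsf H^2\,(P_a(E)+\mathsf H^2).$$
Since $m\le13\eta\log T/\lambda$, the lemma follows. ∎

### C.2 Selective detectors exist

**Lemma 6.**

1. *For every $\sigma$, there is $\kappa=\kappa(a,\sigma)\in(0,1/4]$ such that some detector has $P_a(E)\le T^{-\kappa}$.*
2. *There is $\sigma_0(a)>0$ such that, for $\sigma\le\sigma_0(a)$, some detector has $P_a(E)\le\delta^{1/2}T^{3\eta}$.*

*Proof.* (1) For a small $\tau_1>0$, let $E$ be the event that the mean of $(y_j-c_j)^2$ over $1\le j<k$ is at most $\sigma^2+\tau_1^2/2$. By Chernoff's bound, $E$ is a detector, and its conditional probability is at most $e^{-k/C}$ when $d_{k-1}(z_1,c_1)>\tau_1$.

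By (∗) and Lemma 1(1), the remaining values of $z_1$ have measure at most $Ce^{H(\tau_1)k-k/C}$, with $C$ independent of $\tau_1$. Choose $\tau_1$ so that this is exponentially small, and apply (F3). The claim follows because $k\ge\frac18\log T$.

(2) Let $\ell=\lfloor\theta k\rfloor$ for a small $\theta>0$, and put $t_i=i\ell$ for $0\le i<\lfloor k/\ell\rfloor$. Put $\ell'=\lfloor\lambda\ell/8\rfloor$. Fix $\tau_2>0$, depending only on $a$, such that $3\tau_2\sqrt{\ell/\ell'}\le\tau$ for large $\ell$. Set $\sigma_0=\tau_2/8$.

Let $E$ be the event that every block passes the test
$$\sum_{j<\ell}(y_{t_i+j}-c_{t_i+j})^2\le\tau_2^2\ell/4 .$$
This is a detector. If $d_\ell(z_{t_i},c_{t_i})>\tau_2$, then block $i$ passes with conditional probability at most $\mathbb P(\chi^2_\ell\ge16\ell)\le4^{-\ell}$.

Let $\mathcal F_i$ be generated by the signs of $z_{-n},\dots,z_{t_i-1}$. Its atoms are the branches of $f^{n+t_i}$. Define two events:

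- $U_i\in\mathcal F_i$ is the event that the image of this branch has $c_{t_i}$ as an endpoint.
- $B_i\in\mathcal F_{i+1}$ is the event that block $i$ has the same signs as the orbit of some $z\in I_{t_i}$ with $d_\ell(z,c_{t_i})\le\tau_2$.

The blocks are independent given the states, so
$$P_a(E)\le\mathbb E\prod_{i>C_0}(\mathbf 1_{B_i}+4^{-\ell}).\tag{11}$$

By Lemma 1(1), points with the same $\ell$ signs have $d_\ell\le C\ell^{-1/2}$. So $B_i$ implies that $z_{t_i}$ lies in
$$N_i=\{z\in I_{t_i}:d_\ell(z,c_{t_i})\le2\tau_2\}.$$
For $i>C_0$, Lemma 2(1) gives $|N_i|\le e^{-7\lambda\ell/8}$.

Moreover, $N_i$ is at distance at least $e^{-\lambda\ell/4}$ from every $c_l$ with $1\le l\le2n+2p$ and $l\ne t_i$. Otherwise we would have
$$d_{\ell'}(c_l,c_{t_i})\le4^{\ell'}e^{-\lambda\ell/4}+2\tau_2\sqrt{\ell/\ell'}\le\tau,$$
which contradicts Lemma 2(2).

Off $U_i$, Lemma 1(2) therefore bounds the conditional density of $z_{t_i}$ on $N_i$ by $Ce^{\lambda\ell/4}$. Since $\lambda\le\log4$,
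$$\mathbb E[\mathbf 1_{B_i}+4^{-\ell}\mid\mathcal F_i]\le e^{-\lambda\ell/2}\quad\text{off }U_i.\tag{12}$$

On $U_i$, the map $f^{t_i}$ is monotone between $0$ and $z_0$. By Lemma 1(1), the image of this interval under $f^{t_{i-1}}$ has length at most $Ce^{-\ell/C}$.

This forces $z_0^2\le1/|D_{t_{i-1}}|$. Otherwise, Lemma 1(3) would give a point of that image at distance about $e^{-\alpha t_{i-1}}$ from $c_{t_{i-1}}$, for any fixed $\alpha>0$. For small $\alpha$, that is impossible. By (6),
$$P_a(U_i)\le T^{o(1)}e^{-\lambda(i-1)\ell/2}.$$

Split (11) according to the last $i>C_0$ for which $U_i$ occurs, if there is one. Apply (12) to the later blocks in reverse order. The result is
$$P_a(E)\le T^{o(1)}e^{-\lambda(k-(C_0+3)\ell)/2}.$$
Now $e^{-\lambda k/2}\le\delta^{1/2}T^{\eta+o(1)}$. A sufficiently small $\theta$ proves the claim. ∎

### C.3 From separation to estimation

Choose $\eta$ small, and assume $\epsilon<1$. Lemmas 5 and 6 give $\beta>0$ such that
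$$\mathsf H^2(P_a,P_b)\ge T^{-1+\beta}\quad\text{for all admissible $b$ with }T^{-\gamma}\le|b-a|\le T^{-1/4}.\tag{13}$$
Here $\gamma=1+\kappa/2$ in general, and $\gamma=2-\epsilon$ when $\sigma\le\sigma_0(a)$.

The intervals $I_t$ are disjoint and $I_1$ is the rightmost. So with probability tending to one, the first step of the estimator aligns time zero with $I_0$. With probability tending to one, also $|\bar a-a|\le T^{-1/3}/2$.

The grid point $a'$ nearest to $a$ is admissible by (2), and $\|P_{a'}-P_a\|\le C\sqrt n\,T^{-2}$. Apply Lemma 4, with $b=a$ and $\delta=1/T$, across the gaps between the windows. It shows that the joint law of the aligned windows is within $o(1)$ of $P_{a'}^{\otimes W}$.

Under this product law, apply Markov's inequality to the square root of the likelihood ratio. For every $b$ in (13),
$$\mathbb P\big(\mathcal L(b)\le\mathcal L(a')+1\big)\le e^{1/2}\big(1-\tfrac12\mathsf H^2(P_{a'},P_b)\big)^W\le e^{-T^{\beta/2}}.$$
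A union bound over the polynomially many grid points proves claims 1 and 2.

It remains to select the tuning, which can be taken from a countable set. By inner regularity, there are disjoint compact sets $\Lambda_1,\Lambda_2,\dots$ that cover almost all chaotic parameters, with one tuning valid on each. Use the tuning of the smallest $i\le T$ with $\operatorname{dist}(\bar a,\Lambda_i)\le T^{-1/3}$. Return $\bar a$ if there is no such $i$.

A point of $\Lambda_i$ has positive distance from the earlier sets, so the right tuning is chosen with probability tending to one. The regular parameters form an open set, so at each of them $\bar a$ is returned with probability tending to one. ∎

## Appendix D. Proof of Theorem 2

Partition almost all chaotic parameters into countably many sets $\Lambda$, on each of which $p$ and the constants in (F3) and (F4) are fixed. Let $a,b\in\Lambda$, $\delta=|b-a|$ and $T\le3/\delta$. In this appendix, $n$ denotes $n_\delta$.

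Let $P_a^T$ be the law of the whole record. We bound $\|P_a^T-P_b^T\|$. By convexity, we may condition on the index of the interval $I_t$ that contains the initial state. We use the stationary hybrids $Q_t$ of Appendix B.

### D.1 A bound for all noise levels

We have $Q_T=P_a^T$. By Lemma 4, $Q_{-n}$ differs negligibly from $P_b^T$. Summing (5) over the hybrids gives
$$\|P_a^T-P_b^T\|\le T\delta^{1/2-o(1)}.\tag{14}$$

### D.2 A bound for large noise

The idea is that large noise erases most of the observations. Let $\sigma\ge4$. Let $g_-(y)$ and $g_+(y)$ be the minimum and the maximum of $g(y-z)$ over $|z|\le2$. Write
$$g(y-z)=(1-1/\sigma)\,g_-(y)+q\,G(y\mid z),$$
where $G$ is a probability density in $y$. Since $\int g_-=\mathbb P(|\sigma\xi|>2)$, we have $1/\sigma\le q\le3/\sigma$.

Thus each time is *observed* through $G$ with probability $q$, independently of everything else. Otherwise its sample does not depend on the state. Revealing the set of observed times can only increase the distance between the two laws.

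The bounds $qG(y\mid z)\ge g(y-z)/\sigma$ and $g(y-z)-g_-(y)\le4(|y|+2)g_+(y)/\sigma^2$ imply (4). They also give
$$G_-:=g_-/3\ \le\ G(\cdot\mid z)\ \le\ \big(1+4(|y|+2)/\sigma\big)g_+=:G_+ .$$
Substituting $y=\sigma u$ shows that $\int G_+\le\int G_+^2/G_-\le K$ for an absolute constant $K$.

*One hybrid step.* Fix any finite set of observation times. Split the observations into $Y^-$ before time $t-n$, $Y^0$ in $[t-n,t+n)$, and $Y^+$ afterwards. Let $M$ be the number of observations in $Y^0$. Let $R$ be the product of the law of $Y^-$ under $a$ and the law of $Y^+$ under $b$.

By Lemma 3, $|Q_t-Q_{t-1}|\le Cn\nu+\text{negligible}$, where $\nu$ is obtained by continuing $w(\pi+\pi^\delta)$ with $f_b$. Bounding the conditional densities of $Y^0$ gives
$$\nu\le G_+^{\otimes M}(Y^0)\,\nu(Y^-,Y^+),\qquad Q_t\ge G_-^{\otimes M}(Y^0)\,Q_t(Y^-,Y^+).$$

Apply Lemma 4 at time $t-n$ with the map $f_a$, and then at time $t$ with the map $f_b$. Up to negligible errors, the two marginals on the right are $\|\nu\|R$ and $R$. Also $\|\nu\|\le C(n\delta)^{1/2}$. Hence
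$$|Q_t-Q_{t-1}|\le u+e,\qquad Q_t\ge v-e,$$
where
$$u=Cn^{3/2}\delta^{1/2}G_+^{\otimes M}R,\qquad v=G_-^{\otimes M}R,\qquad \|e\|\le CK^M\delta^{10}.$$

These inequalities imply $(\sqrt{Q_t}-\sqrt{Q_{t-1}})^2\le8(u^2/v+e)$. To see this, bound the left side by $|Q_t-Q_{t-1}|^2/Q_t$ where $e\le\min\{u,v/2\}$, and by $|Q_t-Q_{t-1}|$ elsewhere. Integrating gives
$$\mathsf H^2(Q_t,Q_{t-1})\le Cn^3\delta K^M.\tag{15}$$

*Combining the steps.* Split the record into segments at every run of at least $n$ unobserved times. Put $L_0=2n^2(1-q)^{-n}$. A given stretch of length $L_0$ contains no such run with probability at most $e^{-n}$. So with probability $1-o(1)$, every segment has length at most $L_0+1$.

Fix such a set of observed times. Let $M_t$ count the observed times in $[t-n,t+n)$.

For one segment, run the hybrids from $n$ steps before its start to its end. By Lemma 4, they connect its law under $b$, up to a negligible error, to its law under $a$. By (15) and the triangle inequality, the squared Hellinger distance between these laws is at most
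$$CL_0n^3\delta\sum_tK^{M_t},$$
where $t$ ranges over the hybrids used. Each $t$ is used by at most two segments.

Under either parameter, Lemma 4 shows that the segments are independent up to an $L^1$ error $O(T\delta^{10})$. The squared Hellinger distance is subadditive over products. Finally, $\mathbb EK^{M_t}\le(1+qK)^{2n}$.

We have $q\le3/\sigma$, and $C_1$ does not depend on $\sigma$. Averaging over the observed times therefore gives
$$\|P_a^T-P_b^T\|^2\le o(1)+T\delta^{\,1-C_3/\sigma-o(1)},\tag{16}$$
where $C_3$ depends only on $\Lambda$.

### D.3 From two parameters to almost every parameter

Set $C(a)=\max\{4,2C_3\}$ on $\Lambda$. Take a rational $\gamma>\min\{2,1+C(a)/\sigma\}$, and put $\delta=3T^{-\gamma}$.

If $\gamma>2$, the bound (14) tends to zero. Otherwise $\sigma>C(a)$ and $\gamma(1-C_3/\sigma)>1$, so (16) tends to zero. In both cases, $\|P_a^T-P_b^T\|\to0$ uniformly over pairs in $\Lambda$ at distance $\delta$.

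Suppose an estimator attains $\gamma$ on a subset of $\Lambda$ of positive measure. By Egorov's theorem, there is a set $\Lambda'$ of positive measure on which its success probability exceeds $3/4$ for all large $T$. By Steinhaus's theorem, $\Lambda'-\Lambda'$ contains an interval around zero. So for large $T$, there are $a,b\in\Lambda'$ at distance exactly $\delta$.

The success events for $a$ and $b$ are disjoint. Hence $\|P_a^T-P_b^T\|\ge1$, which is a contradiction.

Near a regular parameter, the attracting cycle depends smoothly on $a$. Therefore $\|P_a^T-P_b^T\|\le C\sqrt T\,|a-b|$ locally, and the same argument rules out every $\gamma>1/2$. ∎
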